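# Failure and Recovery of Uniform Ergodicity in Markov Chain Monte Carlo Inference of Parametric Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chaspari *et al.* introduced a Metropolis–Hastings-within-Gibbs sampler for signals composed of $L$ atoms, selected with replacement from a dictionary of $K$ atoms with $Q$ parameters each, and stated that it is uniformly ergodic. For atoms of norm at most one and $K\ge2$, we show that this statement is false for every signal and every proposal, and we replace it with two quantitative results. First, the unchanged sampler has a spectral gap whatever the proposal. With the signal and the other model constants fixed, its relaxation time is of exact order $K$. Second, one added Metropolis step, built from pools of candidate atoms, gives uniform ergodicity with a rate bound independent of $K$. Suppose further that the dictionary function is Lipschitz and periodic, and that the pools have $\lceil S^{Q/2}\rceil$ members, where $S$ is the signal-to-noise ratio. The worst-start mixing time, averaged over signals drawn from the model, is then bounded independently of $S$, $K$ and the signal length. For fixed $L$ and $Q$, the added step alone samples with $O(S^{Q/2})$ evaluations of the dictionary function. On some such dictionaries of long atoms, every algorithm needs order $(S/\log S)^{Q/2}$ evaluations. The arithmetic cost remains exponential in $L$.**

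***Index Terms*—Dictionary learning, parametric dictionaries, Markov chain Monte Carlo, uniform ergodicity, spectral gap, query complexity.**

## I. Introduction

A sparse representation describes a signal through a few atoms of a dictionary. In a parametric dictionary each atom is the image $\phi(\theta)$ of a short parameter vector, so dictionary learning (DL) becomes the estimation of these vectors. Chaspari, Tsiartas, Tsilifis and Narayanan [1] placed a hierarchical prior on them and explored the posterior by Markov chain Monte Carlo (MCMC). Their sampler updates the parameters of the selected atoms by Metropolis–Hastings (MH) and all other variables by Gibbs steps.

The main theoretical statement of [1], Theorem 6.3, is that this sampler is uniformly ergodic. A single burn-in length would then serve every initial state. This paper shows that no such length exists, determines what the sampler does satisfy, and obtains uniform ergodicity with explicit rates after one modification.

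### Related Work

General results on MH-within-Gibbs chains compare them with the exact Gibbs sampler. Jones, Roberts and Rosenthal [2] transfer uniform ergodicity under bounded weights. Qin, Ju and Wang [3] transfer spectral gaps for reversible chains. Kwon, Jones and Qin [4] do so for deterministic scans, provided that each MH step is at operator distance less than one from its Gibbs step. Conductance comparisons appear in [5], and weak Poincaré comparisons for two components in [6]. All these guarantees depend on the quality of the MH step. Papaspiliopoulos and Roberts [7] showed that tails and parameterization decide whether Gibbs samplers for linear hierarchical models are uniformly ergodic. We know of no later analysis of the sampler of [1].

Our spectral gap proof uses the perturbation argument of Holley and Stroock [8], the passage from Wasserstein contraction to a spectral gap as in [9], and a standard estimate for products of projections, as used for Gibbs samplers in [4], [10].

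Our added step also has known ingredients. Bounded weights make an independence sampler uniformly ergodic [11]. Pools of candidates are due to Neal [12], and the acceptance rule is that of particle MCMC [13] with a product-form estimator [14]. The minorization by Jensen's inequality follows [15], [16]. We bound its constant by a Shtarkov integral [17], which we estimate through Vitale's inequality [18] and a covering argument of the kind used by Mourtada [19].

### Contributions

All results concern atoms of norm at most one, selected with replacement, and $K\ge2$.

1. Theorem 6.3 of [1] is false. Uniform ergodicity fails for every sampler whose moves each fix either the precision of the atom prior or the parameter of the first selected atom (Theorem 4.1).
2. The unchanged sampler has a spectral gap, and its relaxation time is of exact order $K$ when the other model constants are fixed (Theorem 4.2). Unlike the guarantees of [2]–[6], this holds even if the MH step never moves.
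3. One added step gives uniform ergodicity for every signal. For Lipschitz periodic dictionaries and large enough pools, the mixing time averaged over signals from the model is bounded independently of the dictionary size, signal length and signal-to-noise ratio (Theorem 4.3).
4. On that class, for fixed $L$ and $Q$, the number of atom evaluations is optimal among all algorithms up to a logarithmic factor (Theorem 4.4).

Sections II and III describe the model and the samplers. Section IV states the results, which Sections V and VI discuss. The proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_{\rm TV}$ for total variation distance, with values in $[0,1]$. For a kernel $T$ with invariant law $\Pi$, $\|T\|_0$ is its norm on the mean-zero functions in $L^2(\Pi)$. The digamma function is $\psi$.

## II. Problem Formulation

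### A. Probabilistic Assumptions

As in [1], each signal $x\in\mathbb R^P$ is treated separately. Let $\phi:\mathbb R^Q\to\mathbb R^P$ be Borel with $\|\phi\|\le1$, and let $K\ge2$ and $L\ge1$. The model is

$$x=\Phi s+\epsilon,\qquad \Phi=[\phi(\theta_{z_1})\ \cdots\ \phi(\theta_{z_L})],\qquad \epsilon\sim\text{Normal}(0,\gamma^{-1}I_P).\tag{1}$$

The prior, denoted by $p$, draws the variables below independently given their parameters.

| Variable | Prior |
|---|---|
| Precision $G$ | Wishart$_Q(\nu_0,R_0)$, with $m:=\nu_0-Q+1>0$ |
| Means $g_1,\dots,g_K$ | Normal$(g_0,G_0^{-1})$ |
| Atom parameters $\theta_1,\dots,\theta_K$ | Normal$(g_k,G^{-1})$ |
| Selection probabilities $\pi$ | Dirichlet$(\alpha_1,\dots,\alpha_K)$, with $0<\alpha_-\le\alpha_k\le\alpha_+$ |
| Indices $z_1,\dots,z_L$ | Categorical$(\pi)$ |
| Coefficients $s$ | Normal$(\mu_s,\gamma_s^{-1}I_L)$ |
| Noise precision $\gamma$ | Gamma$(a,b)$, with rate $b$ |

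An atom is *active* if its index lies in $A=A(z)=\{z_1,\dots,z_L\}$.

### B. Objective

Put $v=(z,\pi,\theta,g,G)$. We wish to sample the posterior $\Pi$ of $y=(v,s,\gamma)$. The marginal likelihood of the active atoms is

$$w(\Phi)=\int_0^\infty \text{Normal}\big(x;\Phi\mu_s,\ \gamma^{-1}I_P+\gamma_s^{-1}\Phi\Phi^T\big)\,p(\gamma)\,d\gamma .\tag{2}$$

The $v$-marginal of $\Pi$ has density $w/p(x)$ with respect to the prior.

## III. Inference with MCMC Sampling

### A. The MH-Within-Gibbs Sweep

One sweep $T$ of [1, Algorithm 1] applies Gibbs steps, in order, to the $2L+5$ blocks

$$z_1,\dots,z_L,\quad s_1,\dots,s_L,\quad \theta_{\rm in}=(\theta_k)_{k\notin A},\quad g,\quad G,\quad \pi,\quad\gamma .\tag{3}$$

It then applies a kernel $T_{\rm MH}$ to the active parameters. We allow $T_{\rm MH}$ to be *any* $\Pi$-invariant kernel that changes only $(\theta_k)_{k\in A}$. This includes the Student-t independence step of [1], the exact Gibbs step, and the identity.

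Every Gibbs step uses the full conditional of the model. In particular, the conditional shape of $\gamma$ is $a+P/2$, where [1, Table II] prints $a+1/2$. Theorems 4.1 and 4.2 use only that this shape is positive, so they also hold for the printed value, with the corresponding invariant law. We omit the draw of a noise vector in [1], which no other update reads.

### B. The Joint Step

Write $\eta=(z,\pi,G)$ and $u_k=(\theta_k,g_k)$. Under the prior and given $\eta$, the pairs $u_k$ are independent with a common law $\rho_G$. Algorithm 1 defines a kernel $J_M$ that changes $\eta$ and the active pairs together. We assume that the one-dimensional integral (2) is evaluated exactly and that its normalized integrand is sampled exactly. Given $\gamma$, the draw of $s$ is Gaussian.

**Algorithm 1: Joint step $J_M$ with pool size $M\ge1$**

1. For each $k\in A$, put $u_k$ at a uniformly random position in a pool of size $M$. Fill the other positions independently from $\rho_G$.
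2. Let $\hat w$ be the average of $w$ over the $M^{|A|}$ selections of one member from each pool.
3. Draw $\eta'=(z',\pi',G')$ from the prior. For each $k\in A(z')$, fill a pool of size $M$ independently from $\rho_{G'}$. Compute $\hat w'$ as in step 2.
4. With probability $\min(1,\hat w'/\hat w)$, replace $\eta$ by $\eta'$, and replace the active pairs by a selection from the new pools, chosen with probability proportional to $w$.
5. Draw the inactive pairs and $(s,\gamma)$ from their conditional law under $\Pi$, given $\eta$ and the active pairs.

## IV. MCMC Convergence for Bayesian DL

We first treat the sweep $T$ and then the joint step.

*Definition 4.1 (Convergence Measures):* A $\Pi$-invariant kernel $T$ is uniformly ergodic if $\sup_y\|T^n(y,\cdot)-\Pi\|_{\rm TV}\to0$. Its relaxation time is the least $n$ with $\|T^n\|_0\le1/2$.

*Lemma 4.1 (Bounded Marginal Likelihood):* For every $\Phi$ we have $\omega^{-1}\le w(\Phi)/p(x)\le\omega$, where

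$$\omega=\Big(1+\frac{\mathbb E_p(\|x\|+\|s\|_1)^2}{2b}\Big)^{a+P/2}.$$

*Theorem 4.1 (Failure of Uniform Ergodicity):* Let $\tilde T$ be a finite composition of $\Pi$-invariant kernels, each of which almost surely leaves at least one of $G$ and $\theta_{z_1}$ unchanged. Then, for every $n$,

$$\operatorname*{ess\,sup}_{y}\ \|\tilde T^n(y,\cdot)-\Pi\|_{\rm TV}=1 .$$

The sweep $T$ is of this form, because its $G$-step fixes $\theta_{z_1}$ and all its other steps fix $G$. Changing the proposal or the scan order therefore cannot restore [1, Theorem 6.3].

The next two lemmas lead to a positive result for $T$. In them and in Theorem 4.2, $C$ denotes constants that depend only on $x,P,L,Q$ and the hyperparameters, with the $\alpha_k$ entering only through $\alpha_\pm$. They do not depend on $K$, $\phi$ or $T_{\rm MH}$.

*Lemma 4.2 (Wishart Step):* Let $G\sim\text{Wishart}_Q(\nu_0,R_0)$. Given $G$, let $\Delta\in\mathbb R^{Q\times K}$ have independent Normal$(0,G^{-1})$ columns. Put $r=\min(1/2,m/4)$. The kernel that draws $G$ given $\Delta$, and then $\Delta'$ given $G$, has norm at most $1-rm/(4(K+m))$ on mean-zero functions.

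*Lemma 4.3 (Poincaré Inequality Without the MH Block):* Let $E_i$ be the Gibbs step for block $i$ of (3). For all $h\in L^2(\Pi)$,

$$\operatorname{Var}_\Pi h\le CK\sum_{i=1}^{2L+5}\|h-E_ih\|^2 .$$

*Theorem 4.2 (Spectral Gap for Every Proposal):* For every $T_{\rm MH}$ and every $n\ge1$,

$$1-\sqrt{Cn/K}\ \le\ \|T^n\|_0\ \le\ e^{-n/(CK)} .\tag{4}$$

Thus the relaxation time is of exact order $K$. Moreover, $T$ is geometrically ergodic from $\Pi$-almost every initial state.

Since $\sum_n\|T^n\|_0<\infty$, the stationary chain satisfies a central limit theorem for every $h\in L^2(\Pi)$ [20, Theorem 21.2.6]. By (4), the asymptotic variance is at most $(1+2CK)\operatorname{Var}_\Pi h$.

For the joint step, the sharper rates depend on the geometry of the atoms.

*Definition 4.2 (Regular Dictionaries):*

- (H1) The set $\phi(\mathbb R^Q)$ lies in the image of a $\Lambda$-Lipschitz map $\Psi:[0,1]^d\to\mathbb R^P$.
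- (H2) There are a probability measure $\zeta$ and a constant $\kappa$ such that, for every $G$, the law of $\phi(\theta_1)$ under $\rho_G$ is at most $\kappa\zeta$.

Condition (H1) always holds with $d=P$ and $\Lambda=2$. If $\phi$ is $\Lambda$-Lipschitz and $\mathbb Z^Q$-periodic, both conditions hold with $d=Q$. In that case $\zeta$ is the image under $\phi$ of the uniform law on $[0,1]^Q$, and $\kappa$ is the maximal density of $g_1$ modulo $\mathbb Z^Q$. Indeed, adding independent noise to $g_1$ cannot raise this maximum.

*Lemma 4.4 (Likelihood Envelope):* Assume (H1), and put $F(t)=[e(1+\Lambda t)]^d$. Let $f$ be the standard normal density on $\mathbb R^P$. For real $t_1,\dots,t_k$,

$$\int\sup_{\phi_1,\dots,\phi_k\in\phi(\mathbb R^Q)}f\Big(x-\sum_it_i\phi_i\Big)\,dx\le\prod_iF(|t_i|).$$

*Theorem 4.3 (MC Uniform Ergodicity for Bayesian DL Inference):* Let $T_0$ be any $\Pi$-invariant kernel, such as $T$ or the identity. Put

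$$\bar w(x)=\sup_{\eta,u_A}\mathbb E[\hat w\mid\eta,u_A],\qquad W(x)=2\bar w(x)/p(x).$$

Then $T_0J_M$ is $\Pi$-invariant, and for every $x$ and $n$,

$$\sup_y\|(T_0J_M)^n(y,\cdot)-\Pi\|_{\rm TV}\le\big(1-1/W(x)\big)^n,\qquad W(x)\le2\omega .\tag{5}$$

If $x$ is drawn from the model, and $F_*=F(\sqrt\gamma\,\|s\|_1)$, then

$$\mathbb E\,W\le2\,\mathbb E_pF_*^L\qquad\text{under (H1)},\tag{6}$$

$$\mathbb E\,W\le2\,L!\;\mathbb E_p\big(\kappa+F_*/M\big)^L\qquad\text{under (H1) and (H2)}.\tag{7}$$

To vary the signal-to-noise ratio, let $b=b_0/S$ with $S\ge1$. Then $\gamma=S\gamma_0$, where $\gamma_0\sim\text{Gamma}(a,b_0)$. Since $F(\sqrt S\,t)\le S^{d/2}F(t)$, inequality (7) becomes

$$\mathbb E\,W\le C'\big(1+S^{d/2}/M\big)^L ,\tag{8}$$

where $C'$ depends only on $L,d,\Lambda,\kappa,a,b_0,\mu_s,\gamma_s$. By (5), $\lceil W\log(1/\delta)\rceil$ iterations give error at most $\delta$ from every initial state. With $M=\lceil S^{d/2}\rceil$, the mean of this number is bounded independently of $S$, $K$ and $P$.

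*Theorem 4.4 (Optimal Number of Atom Evaluations):* Fix $L,Q,K$ and the hyperparameters, with $b=b_0/S$. Let $\mathcal C_P$ be the class of unit-norm, $2$-Lipschitz, $\mathbb Z^Q$-periodic maps $\mathbb R^Q\to\mathbb R^P$. Consider randomized algorithms that receive $x$, know the prior, and access $\phi$ through at most $q$ adaptive evaluations. Call such an algorithm *accurate* if, for every $\phi\in\mathcal C_P$, the total variation distance between its output law and $\Pi$, averaged over $x$ drawn from the model, is at most $1/4$. There are constants $c,C''>0$, independent of $S$ and $P$, such that:

1. For all $S\ge1$ and all $P$, iterating $J_M$ with $M=\lceil S^{Q/2}\rceil$ from any state is accurate with $q\le C''S^{Q/2}$.
2. For all large $S$ and all $P>S^{Q/2}$, every accurate algorithm has $q\ge c\,(S/\log S)^{Q/2}$.

## V. Discussion

The argument in [1] needs each Gibbs update to be minorized uniformly in the conditioning variables. This fails, since the laws Normal$(g_k,G^{-1})$ have no common minorant as $(g_k,G)$ varies. The MH weights are not uniformly bounded either. For bounded $(s,\gamma)$, the conditional density of the active parameters is within a constant factor of a Gaussian density with precision $G$ per atom. Its peak grows without bound with $G$, while the proposal has a fixed scale.

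Theorem 4.2 survives because the index updates can do the work of the MH step. An active atom eventually becomes inactive, and it is then redrawn exactly. This mechanism cannot remove the dependence on the initial state, since large atom parameters and a small precision sustain each other. The joint step replaces both at once.

The results have limits. We do not claim that the constant in Theorem 4.2 is polynomial in $P$ or $S$. Bounds (6)–(8) are averages over signals from the model, whereas (5) holds for every signal. A Lipschitz dictionary on a parameter box becomes periodic after reflection and rescaling, but we have not verified (H2) for the electrodermal atoms of [1] on their unbounded domain. Like [1, Theorem 6.3], our theorems concern selection with replacement.

## VI. Conclusion

For bounded atoms selected with replacement, the sampler of [1] is never uniformly ergodic, but it has a spectral gap for every proposal. A joint update of the precision and the active atoms restores uniform ergodicity. On Lipschitz periodic dictionaries, with $L$ and $Q$ fixed and signals drawn from the model, this update uses a nearly optimal number of atom evaluations.

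## Appendix A: MCMC Ergodicity Proofs

We use the following property of the Wishart law [21, Theorem 3.2.11], valid for real $\nu>n-1$. If $X\sim\text{Wishart}_n(\nu,\Sigma)$ and $D$ is a $k\times n$ matrix of rank $k$, then

$$(DX^{-1}D^T)^{-1}\sim\text{Wishart}_k\big(\nu-n+k,\ (D\Sigma^{-1}D^T)^{-1}\big).\tag{9}$$

*Proof of Lemma 4.1:* Integrating out $\gamma$ gives

$$w(\Phi)=c\,\mathbb E_p\big(1+\|x-\Phi s\|^2/(2b)\big)^{-a-P/2},$$

with $c$ independent of $\Phi$. The bound $\|x-\Phi s\|\le\|x\|+\|s\|_1$ and Jensen's inequality give $c/\omega\le w\le c$. The number $p(x)$ is an average of $w$, so it lies in the same interval. ∎

*Proof of Theorem 4.1:* Put $U=(G^{-1}+G_0^{-1})_{11}$, and let $V$ be the square of the first coordinate of $\theta_{z_1}-g_0$. Under the prior, $V=U\xi^2$ with $\xi$ standard normal and independent of $U$. By (9), $(G^{-1})_{11}$ is distributed as $(R_0^{-1})_{11}/\chi^2_m$. Hence $p(U>t)\le c_1t^{-m/2}$ for $t>0$, and $p(U>t)\ge c_2t^{-m/2}$ for $t\ge1$, with positive constants $c_1,c_2$.

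Let $B_t=\{U>t,\ V>t\}$. This event contains $\{U>t,\ \xi^2\ge1\}$, so Lemma 4.1 gives $\Pi(B_t)\ge c_3t^{-m/2}$ for $t\ge1$, with $c_3>0$. For $\lambda\ge1$,

$$p(U>t,\ V\le t/\lambda)\le c_1t^{-m/2}\Pr(\xi^2<1/\lambda),$$

$$p(V>t,\ U\le t/\lambda)\le c_1t^{-m/2}\,\mathbb E\big[|\xi|^m;\ \xi^2>\lambda\big].$$

Let $Y\sim\Pi$, and obtain $Y'\sim\Pi$ by applying one of the component kernels. Either $U$ or $V$ is unchanged. So if $Y\in B_t$ and $Y'\notin B_{t/\lambda}$, then $Y'$ lies in one of the two events above. By Lemma 4.1,

$$\Pr(Y\in B_t,\ Y'\notin B_{t/\lambda})\le\varepsilon(\lambda)\,t^{-m/2},\tag{10}$$

where $\varepsilon(\lambda)$ does not depend on $t$ and tends to $0$ as $\lambda\to\infty$.

Let $\tilde T^n$ consist of $N$ component steps, and fix $\delta>0$. Choose $\lambda_1,\dots,\lambda_N\ge1$ successively so that

$$\varepsilon(\lambda_j)(\lambda_1\cdots\lambda_{j-1})^{m/2}\le c_3\delta/N .$$

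Put $t_j=t/(\lambda_1\cdots\lambda_j)$. Summing (10) along a stationary trajectory gives $\Pr(Y_N\notin B_{t_N}\mid Y_0\in B_t)\le\delta$ for all $t\ge1$. Thus $\tilde T^n(y,B_{t_N})\ge1-\delta$ on a set of positive $\Pi$-measure. Since $\Pi(B_{t_N})\to0$ as $t\to\infty$, and $\delta$ is arbitrary, the claim follows. ∎

*Proof of Lemma 4.2:* A linear change of variables reduces to $R_0=I$. Then $G\mid\Delta\sim\text{Wishart}_Q(\nu_0+K,(I+\Delta\Delta^T)^{-1})$.

Take $X\sim\text{Wishart}_{Q+K}(\nu_0+2K,I)$ and an independent $(Q+K)\times K$ standard normal matrix $Z$. By (9) with $D=[I\ \ \Delta]$, one transition can be realized as

$$\Delta'=[I\ \ \Delta]\,X^{-1/2}Z .$$

Use the same $(X,Z)$ from two starting points. A row $\delta$ of their difference becomes $(0,\delta)X^{-1/2}Z$. By (9) with $k=1$, its squared norm is distributed as $\|\delta\|^2\chi^2_K/\chi^2_{K+m}$, with independent chi-squares.

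Since $2r\le1$, the function $\operatorname{dist}(\Delta,\tilde\Delta)=\sum_i\|\text{row}_i(\Delta-\tilde\Delta)\|^{2r}$ is a metric. The coupling contracts it in expectation by the factor

$$\lambda=\mathbb E\Big(\frac{\chi^2_K}{\chi^2_{K+m}}\Big)^r=\frac{\Gamma(K/2+r)\,\Gamma((K+m)/2-r)}{\Gamma(K/2)\,\Gamma((K+m)/2)} .$$

Using $\psi'(t)\ge1/t$ and $m/2-r\ge m/4$,

$$\log\lambda=\int_0^r\Big[\psi\big(\tfrac K2+t\big)-\psi\big(\tfrac{K+m}2-r+t\big)\Big]dt\le-\frac{rm}{2(K+m)} .$$

Hence $\lambda\le1-rm/(4(K+m))$.

Call the kernel $\mathcal K$. It is self-adjoint and positive semidefinite. In stationarity each row has squared norm distributed as $\chi_K^2/\chi_m^2$. Since $r<m/2$, the expected distance between two independent stationary states is finite. For bounded, mean-zero, dist-Lipschitz $h$, the contraction therefore gives $\langle h,\mathcal K^nh\rangle=O(\lambda^n)$. So the spectral measure of $h$ is supported in $[0,\lambda]$. Such functions are dense among the mean-zero functions, and $\|\mathcal K\|_0\le\lambda$ follows. ∎

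*Proof of Lemma 4.3:* For a finite measure $\mu$ and a block $i$, let $\mathcal E_i^\mu(h)$ be the minimum of $\int(h-\tilde h)^2d\mu$ over functions $\tilde h$ that do not depend on that block. Thus $\mathcal E_i^\Pi(h)=\|h-E_ih\|^2$, and $\mu\le c\mu'$ implies $\mathcal E^\mu_i\le c\,\mathcal E_i^{\mu'}$. For conditionally independent blocks, $\mathcal E_{i,j}\le\mathcal E_i+\mathcal E_j$ by the Efron–Stein inequality.

Let $E,E'$ be orthogonal projections with $\|EE'\|^2\le1-\varepsilon$. Since $\|E+E'\|\le1+\|EE'\|$,

$$\|h\|^2\le\tfrac2\varepsilon\big(\|h-Eh\|^2+\|h-E'h\|^2\big).$$

We use two cases of this inequality.

- **(F1)** If the two-block Gibbs kernel $U\to V\to U$ has norm at most $1-\varepsilon$ on mean-zero functions, then $\operatorname{Var}h(U,V)\le\frac2\varepsilon\big(\mathbb E\operatorname{Var}(h\mid U)+\mathbb E\operatorname{Var}(h\mid V)\big)$.
- **(F2)** If $\Pr(B\mid\mathcal F)\ge\varepsilon$ almost surely, then $\mathbb Eh^2\le\frac2\varepsilon\big(\mathbb E\operatorname{Var}(h\mid\mathcal F)+\mathbb E[h^2;B]\big)$. Here $E'$ is multiplication by $1_{B^c}$.

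In Steps 1–3 the measure is the prior of $v$.

*Step 1: the indices.* Let $\bar\alpha=\sum_k\alpha_k$. The kernel $z\to\pi\to z'$ continues a Pólya urn. Dropping the counts of $z$ from the numerators of its transition probabilities gives

$$\Pr(z'\mid z)\ge p(z')\prod_{j=0}^{L-1}\frac{\bar\alpha+j}{\bar\alpha+L+j}\ge\varepsilon_1p(z'),\qquad\varepsilon_1=\Big(\frac{\alpha_-}{\alpha_-+L}\Big)^L .$$

Its norm on mean-zero functions is thus at most $1-\varepsilon_1$. The indices are independent given $\pi$, so (F1) gives

$$\mathcal E_{z,\pi}\le\tfrac2{\varepsilon_1}\Big(\mathcal E_\pi+\sum_l\mathcal E_{z_l}\Big).\tag{11}$$

*Step 2: from inactive atoms to all atoms.* Condition on $(g,G)$. The $\theta_k$ are then independent of one another and of $(z,\pi)$. Take the Hoeffding decomposition $h=\sum_{I\subseteq\{1,\dots,K\}}h_I$ in the variables $\theta_k$. Its terms are orthogonal for each fixed $(z,\pi)$, and it commutes with averaging over $(z,\pi)$. Averaging over the inactive parameters removes exactly the terms with $I\not\subseteq A$. Therefore

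$$\mathcal E_\theta=\sum_{I\ne\emptyset}\mathbb Eh_I^2,\qquad\mathcal E_{\theta_{\rm in}}=\sum_I\mathbb E[h_I^2;\ I\not\subseteq A],\qquad\mathcal E_{z,\pi}=\sum_I\mathbb E\operatorname{Var}(h_I\mid\theta).$$

For each $k$, Jensen's inequality and $K\ge2$ give

$$\Pr(k\notin A)=\mathbb E(1-\pi_k)^L\ge\varepsilon_2:=\big(\alpha_-/(\alpha_-+\alpha_+)\big)^L .$$

Apply (F2) to each $h_I$ with $I\neq\emptyset$, taking $B=\{I\not\subseteq A\}$ and $\mathcal F=\sigma(\theta)$. Summing over $I$ and averaging over $(g,G)$ gives

$$\mathcal E_\theta\le\tfrac2{\varepsilon_2}\big(\mathcal E_{\theta_{\rm in}}+\mathcal E_{z,\pi}\big).\tag{12}$$

*Step 3: the hierarchy.* Given $(g,z,\pi)$, Lemma 4.2 applies to $G$ and the columns $\theta_k-g_k$. By (F1),

$$\mathcal E_{\theta,G}\le CK(\mathcal E_\theta+\mathcal E_G).\tag{13}$$

Given $G$, the pair $(g,\theta)$ is Gaussian with largest squared canonical correlation $\lambda_{\max}((G+G_0)^{-1}G)<1$. For jointly Gaussian vectors, the maximal correlation equals the largest canonical correlation [22]. Since $g$ is independent of $G$, every mean-zero function $h(g)$ satisfies

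$$\mathbb E\big(\mathbb E[h\mid\theta,G]\big)^2\le(1-\varepsilon_3)\,\mathbb Eh^2,\qquad\varepsilon_3=1-\mathbb E\lambda_{\max}\big((G+G_0)^{-1}G\big)>0 .$$

The number $\varepsilon_3$ does not depend on $K$, and (F1) gives $\mathcal E_{\theta,g,G}\le\frac2{\varepsilon_3}(\mathcal E_{\theta,G}+\mathcal E_g)$. Also $\operatorname{Var}_ph\le\mathcal E_{z,\pi}+\mathcal E_{\theta,g,G}$ by independence. Together with (11)–(13), this yields

$$\operatorname{Var}_ph\le CK\Big(\sum_l\mathcal E_{z_l}+\mathcal E_\pi+\mathcal E_{\theta_{\rm in}}+\mathcal E_g+\mathcal E_G\Big).\tag{14}$$

*Step 4: restricting the posterior.* Put $\gamma_*=(2a+P)/b$ and $B_1=\{\gamma\le\gamma_*\}$. Under $\Pi$, the conditional mean of $\gamma$ given all other variables is at most $\gamma_*/2$. So $B_1$ has conditional probability at least $1/2$.

Given the other variables, $s$ is Gaussian with precision $\Omega=\gamma_sI+\gamma\Phi^T\Phi$ and mean $\mu_s+\gamma\Omega^{-1}\Phi^T(x-\Phi\mu_s)$. The singular value decomposition of $\Phi$ gives $\|\gamma\Omega^{-1}\Phi^T\|^2\le\gamma/(4\gamma_s)$. On $B_1$, the conditional mean of $\|s-\mu_s\|^2$ is therefore at most $R^2/2$, where

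$$R^2=\frac{2L}{\gamma_s}+\frac{\gamma_*(\|x\|+\|\mu_s\|_1)^2}{2\gamma_s}.$$

So $B_2=\{\|s-\mu_s\|_\infty\le R\}$ has conditional probability at least $1/2$ on $B_1$.

Let $\Pi_1$ be the restriction of $\Pi$ to $B_1$, and let $B=B_1\cap B_2$. Apply (F2) under $\Pi$ and then under $\Pi_1$. For every constant $c$,

$$\int(h-c)^2d\Pi\le4\mathcal E^\Pi_\gamma+16\,\mathcal E_s^{\Pi_1}+16\int_B(h-c)^2d\Pi .\tag{15}$$

For a Gaussian vector with precision $\Omega$, Amit's formula for the random-scan spectral gap [23] gives

$$\operatorname{Var}h\le\frac{\max_l\Omega_{ll}}{\lambda_{\min}(\Omega)}\sum_l\mathbb E\operatorname{Var}(h\mid s_{-l}).$$

Hence $\mathcal E_s^{\Pi_1}\le(1+\gamma_*/\gamma_s)\sum_l\mathcal E^\Pi_{s_l}$.

*Step 5: comparison with a product measure.* The density of $\Pi$ is a constant times

$$p(v)\,p(s)\,\gamma^{a+P/2-1}e^{-b\gamma}\cdot e^{-\gamma\|x-\Phi s\|^2/2}.$$

Let $\Pi_0$ be the finite measure on $B$ obtained by deleting the last factor. With $c_*=\gamma_*(\|x\|+\|\mu_s\|_1+LR)^2/2$, we have $e^{-c_*}\Pi_0\le1_B\Pi\le\Pi_0$.

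The measure $\Pi_0$ is a product over $v,s_1,\dots,s_L,\gamma$, and its $v$-factor is the prior. Take $c$ to be the mean of $h$ under the normalization of $\Pi_0$. The Efron–Stein inequality and (14) give

$$\int_B(h-c)^2d\Pi\le\int(h-c)^2d\Pi_0\le CK\sum_i\mathcal E_i^{\Pi_0}\le CKe^{c_*}\sum_i\mathcal E_i^\Pi ,$$

where $i$ runs over the blocks (3). Substituting into (15) proves the lemma. ∎

*Proof of Theorem 4.2:* Put $N=2L+5$, so that $T=E_1\cdots E_NT_{\rm MH}$.

*Upper bound.* For mean-zero $h_0$, let $h_j=E_{N+1-j}h_{j-1}$. By Pythagoras' theorem,

$$\delta:=\|h_0\|^2-\|h_N\|^2=\sum_j\|h_j-h_{j-1}\|^2 .$$

Since $h_j$ lies in the range of $E_{N+1-j}$,

$$\|h_0-E_{N+1-j}h_0\|^2\le\|h_0-h_j\|^2\le N\delta .$$

Lemma 4.3 now gives $\|h_0\|^2\le CKN^2\delta$, so $\|E_1\cdots E_N\|_0^2\le1-1/(CKN^2)$. The kernel $T_{\rm MH}$ is a contraction that preserves means. The upper bound in (4) follows after enlarging $C$.

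*Lower bound.* Let $h$ be $\log\det G$ minus its $\Pi$-mean. By Lemma 4.1, $\omega^{-1}\operatorname{Var}_p(\log\det G)\le\|h\|^2<\infty$. The conditional law of $G$ is Wishart with $\nu_0+K$ degrees of freedom, so Bartlett's decomposition gives

$$\|h-E_Gh\|^2=\sum_{i=1}^Q\psi'\Big(\frac{\nu_0+K-i+1}2\Big)\le\frac{4Q}K .$$

Write $T=T_1E_GT_2$, where $T_1$ and $T_2$ are contractions that fix $h$. Then $(I-T)h=T_1(I-E_G)h$. For any $\tilde h$,

$$\|(I-E_G)T_1^*\tilde h\|^2=\|T_1^*\tilde h\|^2-\|E_GT_1^*\tilde h\|^2\le\|\tilde h\|^2-\|T^*\tilde h\|^2 .$$

Consequently,

$$\langle\tilde h,(I-T)h\rangle\le\sqrt{4Q/K}\,\big(\|\tilde h\|^2-\|T^*\tilde h\|^2\big)^{1/2}.$$

Sum over $\tilde h=(T^*)^th$ for $0\le t<n$, and apply the Cauchy–Schwarz inequality. The squared norms telescope, giving

$$\langle h,(I-T^n)h\rangle\le\sqrt{4Qn/K}\,\|h\| .$$

Dividing by $\|h\|^2$ proves the lower bound in (4).

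*Geometric ergodicity.* From any state, with positive probability the first sweep selects $z=(1,\dots,1)$ and the second selects $z=(2,\dots,2)$. On this event, consider the state just before the second MH step. Every continuous variable was last drawn from a strictly positive density: $\theta_2$ in the first sweep and all the others in the second. The law of this state on the event is therefore equivalent to the restriction of $\Pi$ to $Z_2=\{z=(2,\dots,2)\}$.

The kernel $T_{\rm MH}$ preserves that restriction. Hence $T^n(y,B)>0$ for every $y$, every $n\ge2$ and every $B\subseteq Z_2$ with $\Pi(B)>0$. The chain is thus irreducible and aperiodic. Such a chain is geometrically ergodic from almost every state whenever it has an $L^2$ spectral gap [24, Theorem 1.3]. ∎

*Proof of Lemma 4.4:* For a bounded set $\mathcal B\subset\mathbb R^P$ and a standard normal vector $\xi$, Vitale's inequality [18] states that

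$$\int\sup_{\beta\in\mathcal B}f(x-\beta)\,dx=\mathbb E\exp\sup_{\beta\in\mathcal B}\big(\langle\beta,\xi\rangle-\tfrac12\|\beta\|^2\big)\le\exp\mathbb E\sup_{\beta\in\mathcal B}\langle\beta,\xi\rangle .\tag{16}$$

For each $i$, split $[0,1]^d$ into $n_i^d$ equal cubes, where $n_i=\max(1,\lceil\Lambda|t_i|\rceil)\le1+\Lambda|t_i|$. For one such cube $C_i$ and a standard normal $\xi'\in\mathbb R^d$, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_{c\in C_i}\langle t_i\Psi(c),\xi\rangle\le\Lambda|t_i|\,\mathbb E\sup_{c\in C_i}\langle c,\xi'\rangle=\frac{\Lambda|t_i|\,d}{n_i\sqrt{2\pi}}\le d .$$

These expectations add under Minkowski sums. So for $\mathcal B=\sum_it_i\Psi(C_i)$, the right side of (16) is at most $e^{kd}$. Summing over the $\prod_in_i^d$ choices of cubes proves the lemma. ∎

*Proof of Theorem 4.3:* Write $w_j$ for the value of $w$ at selection $j$.

*Invariance.* Consider the law of $(\eta,\text{pools},j)$ proportional to

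$$p(d\eta)\,\rho_G^{\otimes}(d\,\text{pools})\,M^{-|A|}\,w_j .$$

Under it, $\eta$ and the selected pairs have their posterior law. Step 1 of Algorithm 1 draws $j$ and the other pool members from their conditional law. Steps 3 and 4 form an independence MH step with proposal

$$p(d\eta)\,\rho_G^\otimes(d\,\text{pools})\,\frac{w_j}{M^{|A|}\hat w},$$

whose importance weight is proportional to $\hat w$. Step 5 restores the remaining variables from their conditional law. Hence $J_M$ is $\Pi$-invariant.

*Minorization.* Fix the current state and a measurable set $B$ of values of $(\eta,u_A)$. Let $u'^{(j)}$ be selection $j$ from the new pools, and let $w'_j$ be its value of $w$. The probability of accepting and landing in $B$ is

$$\mathbb E\Big[M^{-|A(z')|}\sum_j\frac{w'_j\,1_B(\eta',u'^{(j)})}{\max(\hat w,\hat w')}\Big]=\mathbb E\Big[\frac{w'_1\,1_B(\eta',u'^{(1)})}{\max(\hat w,\hat w')}\Big],$$

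by symmetry among the selections.

Given $(\eta',u'^{(1)})$, both $\hat w$ and $\hat w'$ have conditional mean at most $\bar w$. By Jensen's inequality, the conditional mean of $1/\max(\hat w,\hat w')$ is at least $1/(2\bar w)$. Also $\mathbb E[w'_11_B(\eta',u'^{(1)})]=p(x)\Pi(B)$. The probability above is therefore at least $\Pi(B)/W$.

After step 5 we obtain $J_M(y,\cdot)\ge\Pi/W$ for every $y$, and so $T_0J_M(y,\cdot)\ge\Pi/W$. Doeblin's bound gives the first part of (5), and Lemma 4.1 gives $W\le2\omega$.

*Average bounds.* The function $\bar w$ is a supremum of continuous functions of $x$, so it is measurable. Since $x$ has density $p(x)$,

$$\mathbb EW=2\int\bar w(x)\,dx .$$

To prove (6), use $\bar w\le\sup_\Phi w(\Phi)$ and move the supremum inside the prior expectation over $(s,\gamma)$. Rescale $x$ by $\sqrt\gamma$ and apply Lemma 4.4 with $t_l=\sqrt\gamma\,s_l$.

To prove (7), note that a uniformly random selection takes the current member of each pool independently with probability $1/M$. Hence

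$$\mathbb E[\hat w\mid\eta,u_A]\le\sum_{I\subseteq A}M^{-|I|}\,p(x\mid\eta,u_I),\tag{17}$$

where the pairs in $A\setminus I$ are integrated against $\rho_G$. Put $\sigma_k=\sum_{l:z_l=k}s_l$, and let $f_\gamma$ be the noise density. By (H2),

$$p(x\mid\eta,u_I)\le\kappa^{|A\setminus I|}\,\mathbb E\,f_\gamma\Big(x-\sum_{k\in I}\sigma_k\phi(\theta_k)-\sum_{k\in A\setminus I}\sigma_k\phi_k\Big).$$

Here the expectation is over $(s,\gamma)$ from the prior and independent $\phi_k\sim\zeta$.

The right side does not involve $G$ or $\pi$. Up to relabeling, it involves $z$ only through the partition of $\{1,\dots,L\}$ into groups of equal indices. Fix this partition. Take the supremum over $\theta_I$ inside the expectation and integrate over $x$. The second sum is only a translation, and $|\sigma_k|\le\|s\|_1$. So Lemma 4.4 bounds the result by $\kappa^{|A\setminus I|}\,\mathbb E_pF_*^{|I|}$.

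Summing over $I$ in (17) gives $\mathbb E_p(\kappa+F_*/M)^{|A|}$. This is at most $\mathbb E_p(\kappa+F_*/M)^L$, because $\kappa\ge1$. There are at most $L!$ partitions, which proves (7). ∎

## Appendix B: Computational Complexity

A joint step evaluates $\phi$ at most $2LM$ times and draws $O(K+LM)$ variables of dimension at most $Q^2$. It needs $O(L^2M^2P)$ operations for inner products and at most $2M^L$ evaluations of $w$. Each of these takes one $L\times L$ eigendecomposition and one scalar integral. Thus the number of atom evaluations is linear in $M$, while the arithmetic cost can grow like $M^L$.

*Proof of Theorem 4.4:* For part 1, (8) holds with $d=Q$, uniformly over $\mathcal C_P$. With $M=\lceil S^{Q/2}\rceil$ it gives $\mathbb EW\le2^LC'$. After $n$ steps, the average error is at most $\mathbb Ee^{-n/W}\le\mathbb EW/n$. So $n=\lceil2^{L+2}C'\rceil$ steps suffice, and they use at most $2LMn$ evaluations.

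For part 2, we hide the true atoms by randomly labeling a grid. Let $\kappa$ be the maximal density of $g_1$ modulo $\mathbb Z^Q$. Put

$$n=\big\lfloor c_1\sqrt{S/\log S}\big\rfloor,\qquad N=n^Q,\qquad\tau=c_2/n,$$

with $c_1\le1$ and $c_2$ chosen below. Divide the torus $\mathbb R^Q/\mathbb Z^Q$ into $N$ cells of side $1/n$. Label them by a uniformly random bijection $\sigma$ onto $\{1,\dots,N\}$.

Let $j(\theta)$ be the label of the cell containing $\theta$. Let $\beta(\theta)\le1/2$ be the distance from $\theta$ to the grid hyperplanes. Since $P\ge N+1$, we can take coordinate vectors $e_0,\dots,e_N$ and define

$$\phi_\sigma(\theta)=\sqrt{1-\beta(\theta)^2}\;e_0+\beta(\theta)\,e_{j(\theta)} .$$

The first term is $1/\sqrt3$-Lipschitz. The second is $1$-Lipschitz, because $\beta(\theta)+\beta(\theta')\le\|\theta-\theta'\|$ for points in different cells. Hence $\phi_\sigma\in\mathcal C_P$.

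Let $\hat\theta$ be the parameter of the first selected atom in an output. Call the output *successful* if $|x_{j(\hat\theta)}|>\tau$.

*Accurate outputs succeed.* For an exact posterior draw, $(x,\hat\theta)$ has the same law as $(x,\theta_{z_1})$ in the model. Given everything except $s_1$, the coordinate $x_{j(\theta_{z_1})}$ is Gaussian with standard deviation $\beta(\theta_{z_1})/\sqrt{\gamma_s}$. Also $\Pr(n\beta(\theta_{z_1})\le\delta)\le2Q\kappa\delta$. So an exact draw fails with probability at most

$$2Q\kappa\delta+c_2\sqrt{\gamma_s}/\delta .$$

Choose $\delta$ and then $c_2$ to make this at most $0.1$. An accurate algorithm then succeeds with probability at least $0.65$, for every $\sigma$.

*Success requires finding a true cell.* Choose $\delta'>0$ with $\Pr(\gamma_0<\delta')\le0.05$. Then

$$\Pr\Big(\max_{1\le j\le N}|\epsilon_j|>\tau\Big)\le0.05+2N\exp(-\delta'S\tau^2/2).$$

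We have $S\tau^2\ge(c_2/c_1)^2\log S$ and $N\le S^{Q/2}$. For small enough $c_1$ and all large $S$, the right side is therefore at most $0.1$. Outside this noise event, success forces $j(\hat\theta)\in\{j(\theta_{z_1}),\dots,j(\theta_{z_L})\}$. Call the latter event a *hit*. It has probability at least $0.55$.

*Hits require many evaluations.* Given $z$, the joint density of the active parameters modulo $\mathbb Z^Q$ is at most $\kappa^L$. The probability of a hit is thus at most $\kappa^L$ times its value when the distinct active parameters are independent and uniform on the torus.

In that uniform model, the labels of the active atoms and their positions within their cells are independent of $\sigma$. The signal is a function of these quantities and of $(z,s,\epsilon)$. Conditionally on all of them, $\sigma$ is still uniform.

Each evaluation reveals at most the label of one cell. Count the output as one further evaluation. The labels of successive new cells form a uniform sample without replacement, so a hit has probability at most $L(q+1)/N$ in the uniform model. Therefore

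$$q+1\ge\frac{0.55\,N}{L\kappa^L},$$

which proves part 2 for large $S$. ∎
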